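# Dynamic Pricing without Commitment in Mobile Social Data Markets: A Bargaining Limit with Forward-Looking Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pricing of social data has been argued to benefit both an operator and its users when the users are myopic. We study the same linear-quadratic market when users look ahead, the operator cannot commit to future prices, and purchases can be revised up or down at the posted price. Our main result covers every finite network with reciprocal ties and a stable, positive zero-price demand, and every fixed visiting order. For all but finitely many ratios of the discount rates, we construct a stationary equilibrium whose limit, as both sides become patient, is the Nash-in-Nash bargaining outcome. Demand reaches its zero-price level, and every user pays the same Rubinstein share of her surplus, although the operator makes all the offers. This is the only regular family of linear equilibria with vanishing refunds. With equal patience, the limiting revenue exceeds the optimal static revenue exactly when network effects outweigh congestion. It can also exceed, by an arbitrarily large factor, anything obtainable from myopic users. We then solve the undiscounted game with a deadline, for networks with individually weak ties and congestion borne only on own traffic. There the pure subgame-perfect equilibrium is unique, and it improves both revenue and total utility over static pricing. Letting the ties become weak and then the horizon long, the operator's share of surplus is at least $2/\pi$.

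## I. Introduction

Mobile social data carries two externalities. A user values data more when her friends consume more, and she values it less when the radio network is crowded. An operator that sells to the same users repeatedly can adapt each price to what everyone has already bought.

Xiong, Niyato, Wang, Han and Zhang [1] introduced such a market. They propose a sequential scheme, in which users are visited one by one in each period, and a simultaneous scheme with a finite horizon. They argue that sequential pricing improves both revenue and total utility over static pricing. They also find that the visiting order leaves revenue unchanged but treats users unequally. Their users maximize current utility only.

Prices fall over time in that model, so a user who looks ahead has a reason to wait. She also knows that today's purchase changes her own future prices and those of everyone else. The operator, in turn, cannot promise to stop cutting prices. What does dynamic pricing earn when both sides understand this? The question leads to a game with $N+1$ players and $N+1$ coupled matrix Riccati equations.

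Let $\mathbf y^*$ be the demand at zero prices, and let $\mathcal S_i$ be user $i$'s gain from consuming at $\mathbf y^*$. We prove the following for reciprocal ties and a stable, positive $\mathbf y^*$.

- **A bargaining limit on every network.** Let $\beta=(1-\delta_u)/(2-\delta_u-\delta_o)$, where $\delta_u$ and $\delta_o$ are the discount factors of the users and the operator. Fix $\beta$ outside a finite set and let both factors tend to one. The sequential scheme has a stationary equilibrium in which demand tends to $\mathbf y^*$ and user $i$'s payment tends to $\beta\mathcal S_i$. The share depends on neither the network, the congestion, nor the visiting order (Theorem 1).
- **Uniqueness and the role of reciprocity.** This is the only family of linear equilibria that is regular and has vanishing refunds, in the sense of Section IV-B. Without reciprocal ties, no such family exists (Theorem 2).
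- **When dynamic pricing pays.** With equal patience, this limit beats static revenue if and only if network effects outweigh congestion. With strong network effects, forward-looking users pay more than any pricing policy can collect from myopic users (Theorem 3).
- **The effect of a deadline.** For individually weak ties and congestion borne only on own traffic, we solve the undiscounted simultaneous scheme. Both revenue and total utility exceed their static values. Over long horizons, network effects lead to full trade, whereas congestion delays trade until the deadline and leaves demand unserved (Theorems 4 and 5).

We allow negative purchases throughout, so a user may return part of her data allowance at her current price. In the equilibrium of Theorem 1, the quantity actually returned is exponentially small. The option still matters off the equilibrium path, and we make no claim about the game in which it is forbidden.

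Section II reviews earlier work and Section III gives the model. Sections IV and V treat the two schemes. Section VI evaluates the formulas and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Works

Candogan, Bimpikis and Ozdaglar [2] solved static pricing of a divisible good on a network and listed optimal dynamic pricing as an open question. With reciprocal ties, their optimal prices do not depend on the network. Gong et al. [3] added wireless congestion, and [1] made that market dynamic. Makhdoumi, Malekian and Ozdaglar [4] allow forward-looking buyers, but their seller commits to a price path and their buyers have unit demand. Recent work on nonlinear utilities [5] concerns equilibrium pricing and learning the utilities.

Lack of commitment is the subject of the Coase conjecture [6], [7], where an individual buyer cannot move future prices. With personalized prices she can, through the strategic inventory effect of Anand, Anupindi and Bassok [8]. Erhun, Keskinocak and Tayur [9] and Martínez-de-Albéniz and Simchi-Levi [10] solve the finite-horizon game with one buyer. The one-buyer case of Section V, including the constant $2/\pi$ and the gain to both sides, is theirs. What is new there is the network and the contrast between the two signs of the externality. Jehiel and Moldovanu [11] showed that negative externalities can delay the sale of an indivisible object.

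Our limit outcome is the Nash-in-Nash solution of Horn and Wolinsky [12], with the shares of Rubinstein [13]. Collard-Wexler, Gowrisankaran and Lee [14] derive that solution from alternating offers of lump-sum payments for given agreements, with passive beliefs. Segal [15] shows that public and private offers generally give different allocations under externalities. In our game only one side makes offers, the offers are public unit prices, and quantities are chosen by the buyers. To our knowledge, the bargaining limit has not been obtained in such a game before.

## III. System Model

### A. Basic static model

There are $N$ users and one operator with zero cost. If the users hold quantities $\mathbf y\in\mathbb R^N$, user $i$ has gross utility

$$
u_i(\mathbf y)=a_iy_i-\frac{\lambda_i}{2}y_i^2+y_i\sum_{j\ne i}(g_{ij}-c)y_j-\frac{\theta c}{2}\Big(\sum_{j\ne i}y_j\Big)^2 . \tag{1}
$$

Here $g_{ij}$ is a social tie, $g_{ii}=0$, $c\ge0$ is the congestion coefficient, $\lambda_i=2b_i+c$ with $b_i>0$, and $\theta\in[0,1]$. For $\theta=1$, (1) is the utility of [1], namely $a_iy_i-b_iy_i^2+\sum_jg_{ij}y_iy_j-\frac c2(\sum_jy_j)^2$. For $\theta=0$, a user bears only the part of the congestion cost that her own traffic adds. Static demand does not depend on $\theta$.

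Let $G=(g_{ij})$, $\mathcal C=c\mathbf 1\mathbf 1^\top$ and $M=\operatorname{diag}(2b_i)-G+\mathcal C$. Then $\partial_iu_i(\mathbf y)=(\mathbf a-M\mathbf y)_i$.

**Assumption 1.** $G$ is symmetric, $M$ is positive definite, and $\mathbf y^*=M^{-1}\mathbf a$ has positive entries.

Define

$$
\mathcal S_i=u_i(\mathbf y^*)-u_i(0,\mathbf y^*_{-i})=\frac{\lambda_i}{2}(y_i^*)^2,\qquad
\mathcal S=\sum_i\mathcal S_i,\qquad
\mu^*=\frac{\sum_{i\ne j}(g_{ij}-c)y_i^*y_j^*}{2\mathcal S}.
$$

We say that network effects outweigh congestion if $\mu^*>0$. Since $\mathbf y^{*\top}M\mathbf y^*=2(1-\mu^*)\mathcal S$, we have $\mu^*<1$.

A static operator maximizes $\mathbf y^\top(\mathbf a-M\mathbf y)$. It charges $\mathbf a/2$ and sells $\mathbf y^*/2$, as in [2]. Its revenue and user $i$'s net utility are

$$
\Pi_s=\tfrac12(1-\mu^*)\mathcal S,\qquad \mathscr U_{s,i}=\tfrac14u_i(\mathbf y^*). \tag{2}
$$

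We also use the matrices $W$ and $\Gamma$ given by

$$
w_{ii}=0,\qquad w_{ij}=\frac{g_{ij}-c}{\sqrt{\lambda_i\lambda_j}}\quad(i\ne j),\qquad \Gamma_{ij}=\frac{\theta c}{\sqrt{\lambda_i\lambda_j}}\quad(\text{all } i,j).
$$

*Normalized units* replace $y_i$ by $\sqrt{\lambda_i}\,y_i$ and $p_i$ by $p_i/\sqrt{\lambda_i}$, which leaves payoffs unchanged. In these units $\lambda_i=1$, and $M$ becomes $L=I-W$. The symmetric matrix $U_i=-\nabla^2u_i$ has entries

$$
(U_i)_{ii}=1,\qquad (U_i)_{ik}=-w_{ik},\qquad (U_i)_{kl}=\Gamma_{kl}\qquad(k,l\ne i). \tag{3}
$$

We write $e_i$ for the $i$th unit vector and $E_i=e_ie_i^\top$.

### B. Dynamic model extension

In period $k$ the operator offers user $i$ a unit price $p_i^{(k)}\in\mathbb R$, and she chooses a quantity $x_i^{(k)}\in\mathbb R$. Holdings accumulate as $\mathbf y^{(k)}=\mathbf y^{(k-1)}+\mathbf x^{(k)}$, starting from $\mathbf y^{(0)}=\mathbf 0$. The market parameters and all past moves are public. No player can commit to a future move. The *total refund* of a play is $\sum_{k,i}\max(0,-x_i^{(k)})$.

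## IV. Sequential Dynamic Pricing Scheme

### A. Problem formulation

The horizon is infinite. In every period the operator visits the users in a fixed order, and each user responds before the next visit. The order is arbitrary, and we label it $1,\dots,N$. The payoffs are

$$
\Pi_d=\sum_{k\ge1}\delta_o^{k-1}\sum_ip_i^{(k)}x_i^{(k)},\qquad
\mathscr U_{d,i}=\sum_{k\ge1}\delta_u^{k-1}\Big[(1-\delta_u)u_i(\mathbf y^{(k)})-p_i^{(k)}x_i^{(k)}\Big].
$$

On bounded plays, $\mathscr U_{d,i}$ is the discounted sum of the per-period gains $u_i(\mathbf y^{(k)})-u_i(\mathbf y^{(k-1)})-p_i^{(k)}x_i^{(k)}$. Divergent sums are read as lower limits. To exclude Ponzi schemes, a user with $\sum_k\delta_u^k(y_i^{(k)})^2=\infty$ receives $-\infty$.

A *linear equilibrium* is a subgame-perfect equilibrium with three properties:

1. Strategies are the same in every period and are affine in the current holdings and, for users, the current price.
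2. Every decision has a unique maximizer.
3. From every state, holdings converge to the same profile $\bar{\mathbf y}$.

Fix $r>0$ and put

$$
\delta_o=1-\varepsilon^2,\qquad \delta_u=1-r\varepsilon^2,\qquad \beta=\frac r{1+r}.
$$

Equal patience means $\beta=1/2$. In this section, implied constants may depend on the market and on $r$.

**Assumption 2.** The eigenvalues $\mu_1,\dots,\mu_N$ of $W+\Gamma/2$ satisfy $\mu_k+\mu_l\ne4(1-\beta)$ for all $k\ne l$.

This excludes at most $\binom N2$ values of $\beta$. If $M-\theta\mathcal C/2$ is positive definite, then every $\mu_k<1$, so no $\beta\le1/2$ is excluded. Under Assumption 1 this is always the case for $\theta=0$.

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently small $\varepsilon>0$ there is a linear equilibrium with the following properties.*

*(a) Uniformly in $k$,*

$$
y_i^{(k)}=\big(1-(1-\varepsilon)^k\big)y_i^*+O(\varepsilon),\qquad p_i^{(k)}=\beta\lambda_i(1-\varepsilon)^ky_i^*+O(\varepsilon).
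$$

*(b) The operator's discounted revenue from user $i$ is $\beta\mathcal S_i+O(\varepsilon)$, and $\mathscr U_{d,i}=u_i(\mathbf y^*)-\beta\mathcal S_i+O(\varepsilon)$.*

*(c) From any initial holdings $\mathbf y\le\bar{\mathbf y}$, the total refund is $O(\varepsilon)\|\bar{\mathbf y}-\mathbf y\|$. From zero holdings it is $O(e^{-c_0/\varepsilon})$ for some $c_0>0$.*

*Proof.* We use normalized units.

*Step 1: one visit.* Let $\Pi^j$ and $V_i^j$ be the continuation values of the operator and user $i$ just after visit $j$. The index $j=0$ denotes the start of a period. At the end of a period,

$$
\Pi^N=\delta_o\Pi^0,\qquad V_i^N=(1-\delta_u)u_i+\delta_uV_i^0. \tag{4}
$$

In a linear equilibrium these functions are quadratic. Put

$$
H^j=\nabla^2\Pi^j,\quad Q_i^j=-\nabla^2V_i^j,\quad A_j=(Q_j^j)_{jj},\quad \kappa_j=2A_j-H^j_{jj}.
$$

If $A_j>0$, user $j$ answers the price $p$ with the quantity $x$ that solves $p=\partial_jV_j^j(\mathbf y)-A_jx$. The operator therefore chooses $x$ to maximize

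$$
px+\Pi^j(\mathbf y+xe_j)=\Pi^j(\mathbf y)+x\,\partial_j(V_j^j+\Pi^j)(\mathbf y)-\tfrac12\kappa_jx^2 .
$$

If $\kappa_j>0$, the maximizer is $x_j(\mathbf y)=\partial_j(V_j^j+\Pi^j)(\mathbf y)/\kappa_j$. Substitution gives, for $i\ne j$,

$$
\Pi^{j-1}=\Pi^j+\tfrac12\kappa_jx_j^2,\qquad V_j^{j-1}=V_j^j+\tfrac12A_jx_j^2,\qquad V_i^{j-1}(\mathbf y)=V_i^j(\mathbf y+x_je_j). \tag{5}
$$

Let $t_j=(Q_j^j-H^j)e_j/\kappa_j$ and $K_j=I-e_jt_j^\top$. The quadratic parts of (5) and (4) are

$$
\begin{aligned}
&H^{j-1}=H^j+\kappa_jt_jt_j^\top,\qquad Q_j^{j-1}=Q_j^j-A_jt_jt_j^\top,\qquad Q_i^{j-1}=K_j^\top Q_i^jK_j\quad(i\ne j),\\
&H^N=(1-\varepsilon^2)H^0,\qquad Q_i^N=r\varepsilon^2U_i+(1-r\varepsilon^2)Q_i^0 .
\end{aligned} \tag{6}
$$

By Proposition 1 below, (6) has a solution with

$$
H^j=\beta I+O(\varepsilon),\qquad Q_i^j=\beta E_i+O(\varepsilon),\qquad t_j=\varepsilon e_j+O(\varepsilon^2). \tag{7}
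$$

In particular $A_j,\kappa_j>0$, and $K=K_N\cdots K_1=(1-\varepsilon)I+O(\varepsilon^2)$.

*Step 2: the steady state.* With $\mathbf z=\mathbf y-\bar{\mathbf y}$, we seek values of the form

$$
\Pi^j=\tfrac12\mathbf z^\top H^j\mathbf z,\qquad V_i^j=u_i(\bar{\mathbf y})+(\ell_i^j)^\top\mathbf z-\tfrac12\mathbf z^\top Q_i^j\mathbf z. \tag{8}
$$

These satisfy (4) and (5), with $x_j=-t_j^\top\mathbf z$, provided that for all $i,j$

$$
\ell_i^{j-1}=K_j^\top\ell_i^j,\qquad \ell_i^N=r\varepsilon^2\nabla u_i(\bar{\mathbf y})+\delta_u\ell_i^0,\qquad (\ell_i^i)_i=0. \tag{9}
$$

The last condition gives $K_i^\top\ell_i^i=\ell_i^i$, as (5) requires at user $i$'s own visit.

We have $\ell_i^0=K^\top\ell_i^N$ and $I-\delta_uK^\top=\varepsilon(I+O(\varepsilon))$. The first two conditions thus give $\ell_i^j=r\varepsilon(I+O(\varepsilon))\nabla u_i(\bar{\mathbf y})$, with matrices that do not depend on $\bar{\mathbf y}$. The last condition becomes the linear system

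$$
(L+O(\varepsilon))\,\bar{\mathbf y}=L\mathbf y^*+O(\varepsilon).
$$

So (9) has a unique solution, with $\bar{\mathbf y}=\mathbf y^*+O(\varepsilon)$ and $\ell_i^j=O(\varepsilon)$.

*Step 3: verification.* Under these strategies $\mathbf z^{(k)}=K^k\mathbf z^{(0)}\to0$, so (8) gives the true continuation payoffs. Consider any unilateral deviation in any subgame. By Step 1, the deviator's payoff through period $k$, plus her discounted continuation value, is at most her equilibrium payoff. For the operator this suffices, because $\Pi^0\ge0$.

Suppose user $i$ deviates and keeps $\sum_k\delta_u^k(y_i^{(k)})^2$ finite. At every other visit, $z_j$ is still replaced by $z_j-t_j^\top\mathbf z$. By (7),

$$
\|\mathbf z_{-i}^{(k)}\|\le(1-\varepsilon/2)\|\mathbf z_{-i}^{(k-1)}\|+C\big(|z_i^{(k-1)}|+|z_i^{(k)}|\big).
$$

Hence $\sum_k\delta_u^k\|\mathbf z^{(k)}\|^2<\infty$ and $\delta_u^kV_i^0(\mathbf y^{(k)})\to0$. The deviation is unprofitable.

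*Step 4: the equilibrium path.* Binomial expansion of $K^k$ gives

$$
\|K^k\|\le(1-\varepsilon/2)^k,\qquad \|K^k-(1-\varepsilon)^kI\|\le Ck\varepsilon^2(1-\varepsilon/2)^{k-1}. \tag{10}
$$

The last bound is $O(\varepsilon)$ uniformly in $k$, and its sum over $k$ is $O(1)$. User $i$'s price equals $\partial_iV_i^i$ evaluated after her purchase. Thus

$$
p_i^{(k)}=-\beta z_i^{(k-1)}+O(\varepsilon)\|\mathbf z^{(k-1)}\|,\qquad x_i^{(k)}=-\varepsilon z_i^{(k-1)}+O(\varepsilon^2)\|\mathbf z^{(k-1)}\|. \tag{11}
$$

Taking $\mathbf z^{(0)}=-\bar{\mathbf y}$ proves (a). By (10) and (11), the revenue from user $i$ is

$$
\frac{\beta\varepsilon\bar y_i^2}{1-\delta_o(1-\varepsilon)^2}+O(\varepsilon)=\beta\mathcal S_i+O(\varepsilon).
$$

Evaluating (8) at $\mathbf y=\mathbf 0$ gives the rest of (b).

If $\mathbf z^{(0)}\le0$, then $\mathbf x^{(k)}$ is the nonnegative vector $-\varepsilon(1-\varepsilon)^{k-1}\mathbf z^{(0)}$ plus an error. By (10) and (11), the norms of these errors sum to $O(\varepsilon)\|\mathbf z^{(0)}\|$. From zero holdings, and for $k\varepsilon^2\le1$,

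$$
\mathbf x^{(k)}=(I-K)K^{k-1}\bar{\mathbf y}=\varepsilon(1-\varepsilon)^{k-1}\big(\mathbf y^*+O(\varepsilon+k\varepsilon^2)\big).
$$

This is positive for $k\le c_1/\varepsilon^2$ if the constant $c_1$ is small. All later trades total $O(e^{-c_1/(2\varepsilon)})$ by (10), which proves (c). ∎

**Proposition 1.** *If $G$ is symmetric and Assumption 2 holds, then (6) has a solution satisfying (7) for all small $\varepsilon>0$.*

The proof is in Appendix A.

The limit in Theorem 1 is the Nash-in-Nash outcome. Given the other users' holdings, the quantity $y_i=y_i^*$ and the payment $\tau=\beta\mathcal S_i$ maximize

$$
\tau^\beta\big(u_i(y_i,\mathbf y^*_{-i})-u_i(0,\mathbf y^*_{-i})-\tau\big)^{1-\beta}.
$$

Equation (5) gives the intuition. A small trade at a unit price benefits the two parties almost equally, because $A_j/\kappa_j\to1$. In a stationary equilibrium each party's benefit matches its cost of waiting one period. The shares are therefore inversely proportional to the discount rates.

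The limit also needs no reordering for fairness. Every user keeps the fraction $1-\beta$ of her surplus, wherever she stands in the order.

### B. Uniqueness and reciprocity

Fix $r$, and consider a sequence of linear equilibria with $\varepsilon\to0$.

- The sequence is *regular* if the Hessians $H^j$ and $Q_i^j$ stay bounded and $H^N\succeq h_0I$ for some fixed $h_0>0$.
- It has *vanishing refunds* if the total refund from any $\mathbf y\le\bar{\mathbf y}$ is $o(1)\|\bar{\mathbf y}-\mathbf y\|$, uniformly in $\mathbf y$.

The equilibria of Theorem 1 have both properties.

**Theorem 2.** *Let $G$ be any matrix of ties, not necessarily symmetric. If a regular sequence of linear equilibria with vanishing refunds exists, then $G$ is symmetric. If Assumptions 1 and 2 hold, all but finitely many members of such a sequence are the equilibria constructed in Theorem 1.*

The proof is in Appendix B.

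### C. Comparison with static pricing and myopic users

A *myopic* user chooses $x$ at each visit to maximize $u_i(\mathbf y+xe_i)-px$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and take the equilibrium of Theorem 1 as $\varepsilon\to0$.*

*(a) $\Pi_d/\Pi_s\to2\beta/(1-\mu^*)$. With equal patience, the limit exceeds one if and only if $\mu^*>0$.*

*(b) No sequential pricing policy earns more than $2\Pi_s$ from myopic users. Hence, if $\mu^*>1-\beta$ and $\varepsilon$ is small, forward-looking users pay strictly more than myopic users can be made to pay.*

*(c) $\mathscr U_{d,i}-\mathscr U_{s,i}\to(\frac34-\beta)\mathcal S_i-\frac38\theta c\big(\sum_{j\ne i}y_j^*\big)^2$. For $\theta=0$ and equal patience, every user's utility tends to twice its static value.*

*Proof.* Parts (a) and (c) follow from Theorem 1(b), equation (2), and the identity $u_i(\mathbf y^*)=\mathcal S_i-\frac{\theta c}2(\sum_{j\ne i}y_j^*)^2$.

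For (b), let $\Phi(\mathbf y)=\mathbf a^\top\mathbf y-\frac12\mathbf y^\top M\mathbf y$. A myopic user can choose $x=0$, so her payment satisfies

$$
px\le u_i(\mathbf y+xe_i)-u_i(\mathbf y)=\Phi(\mathbf y+xe_i)-\Phi(\mathbf y).
$$

Every partial sum of payments is therefore at most $\max\Phi=2\Pi_s$. Discounted revenue is a weighted average of these partial sums. ∎

The limiting ratio of $\Pi_d$ to the myopic bound is $\beta/(1-\mu^*)$. It is unbounded over markets. For example, take $\theta=0$, $\beta=1/2$ and identical users on a complete graph, and let $(N-1)(g-c)$ increase to $\lambda$.

## V. Simultaneous Dynamic Pricing Scheme

### A. Problem formulation

There are now $T$ periods, no discounting, and $\theta=0$. In each period the operator posts all prices and the users respond simultaneously. User $i$ maximizes $u_i(\mathbf y^{(T)})$ minus her payments. Write $\Pi_T$ for the revenue and $\mathscr U_T$ for the users' total net utility. We use normalized units.

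We measure the strength of individual ties by

$$
\eta=\max_i\sum_jw_{ij}^2 .
$$

A small $\eta$ is compatible with strong aggregate externalities. For identical users on a $d$-regular graph with $dg/\lambda$ and $Nc/\lambda$ bounded, $\eta=O(1/d)$.

Define functions of $m>0$ by $\rho_0=0$, $\gamma_1=m$ and

$$
s_n=\frac{\gamma_n}{2\gamma_n-\rho_{n-1}},\quad q_n=1-s_n,\quad \rho_n=s_n\gamma_n,\quad \gamma_{n+1}=\rho_n+\alpha_nq_n,\qquad \alpha_n:=\rho_n(1). \tag{12}
$$

By induction, $\gamma_n>\rho_{n-1}\ge0$ and $0<q_n\le1/2$, so these functions are smooth on $(0,\infty)$. Put

$$
\sigma_n=s_1\cdots s_n,\qquad \psi_n=(1-\sigma_n)^2+2m\sigma_n(1-\sigma_n)-\rho_n .
$$

Let $\nu$ be the probability measure on the spectrum of $L$ defined by $\int\phi\,d\nu=\mathbf y^{*\top}\phi(L)\mathbf y^*/\|\mathbf y^*\|^2$.

**Theorem 4.** *Fix $T$ and a compact interval $J\subset(0,\infty)$ containing $1$. There are $\eta_0,C>0$, depending only on $T$ and $J$, such that the following holds. If Assumption 1 holds, the spectrum of $L$ lies in $J$, and $\eta\le\eta_0$, then the game has a unique pure subgame-perfect equilibrium. In it,*

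$$
\Big|\frac{\Pi_T}{\mathcal S}-\int\rho_T\,d\nu\Big|\le C\eta,\qquad \Big|\frac{\mathscr U_T}{\mathcal S}-\int\psi_T\,d\nu\Big|\le C\eta .
$$

*With $n$ periods left, the unserved demand $\mathbf y^*-\mathbf y$ is within $C\eta\|\mathbf y^*\|$ of $(s_{n+1}\cdots s_T)(L)\,\mathbf y^*$.*

The proof is in Appendix C.

### B. Network effects versus congestion

An eigenvalue $m<1$ of $L$ is a direction in which purchases reinforce each other. An eigenvalue $m>1$ is a direction in which they crowd each other out.

**Theorem 5.** *The functions above have the following properties.*

*(a) For all $m>0$ and $T\ge2$, $\rho_T(m)>\rho_1(m)=m/2$ and $\psi_T(m)>\psi_1(m)=1/4$.*

*(b) If $m\le1$, then $\sigma_T\to0$, $\rho_T\to2/\pi$ and $\psi_T\to1-2/\pi$.*

*(c) If $m>1$, then $\lim\sigma_T>0$, $2/\pi<\lim\rho_T<\infty$, and $q_n$ decays geometrically.*

The proof is in Appendix D. Theorems 4 and 5 have three consequences for networks with spectrum in a fixed interval $J$.

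First, $\rho_1$ and $\psi_1$ give the static payoffs, and the gaps in (a) are bounded below on $J$. For each $T\ge2$ and all small enough $\eta$, dynamic pricing therefore strictly raises both revenue and total utility.

Second, $\min(\rho_T,2/\pi)$ increases to $2/\pi$, uniformly on $J$ by Dini's theorem. For any $\zeta>0$, taking $T$ large and then $\eta$ small gives $\Pi_T\ge(2/\pi-\zeta)\mathcal S$ on every such network.

Third, for identical users on a regular graph, $\nu$ is the point mass at $1-\mu^*$. Let $\eta\to0$ with $\mu^*$ fixed, and then let $T\to\infty$. If $\mu^*\ge0$, all demand is served and the operator's share is exactly $2/\pi$. If $\mu^*<0$, a positive fraction of demand is never served. In that case the fraction sold before the last $n$ periods is at most $\sum_{k>n}q_k$, which is exponentially small in $n$ however long the horizon is.

## VI. Performance Evaluation

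The table evaluates our limiting formulas for identical users on a regular graph. Each entry is revenue divided by the optimal static revenue. The sequential column takes $\beta=1/2$ and $\varepsilon\to0$, under Assumption 2. The deadline columns take $\theta=0$ and $\eta\to0$.

| $\mu^*$ | Sequential, no deadline | Deadline, $T=2$ | Deadline, $T\to\infty$ |
|---|---|---|---|
| $-3.528$ | 0.22 | 1.01 | 1.01 |
| $0$ | 1 | 1.125 | 1.27 |
| $0.8$ | 5 | 2.04 | 6.37 |

The first row has the value of $\mu^*$ given by the mean default parameters of [1]: $N=50$, $b=20$, $c=10$ and a tie of $6.4$ between every pair. In this congested market, an open-ended sale to patient users loses more than three quarters of the static revenue. In the last row, the operator earns far more than the myopic ceiling of $2$.

## VII. Conclusion

We have studied the linear-quadratic social data market with forward-looking users, no commitment and revisable purchases. Under Assumptions 1 and 2, sequential posted prices support the Nash-in-Nash outcome in the patient limit. The network determines each user's surplus, and patience alone determines how it is divided. With equal patience, dynamic pricing beats static pricing exactly when network effects outweigh congestion. With weak individual ties and $\theta=0$, the simultaneous scheme with a deadline benefits both sides whichever externality dominates. Irreversible purchases, infinite-horizon equilibria outside the class of Theorem 2, and the deadline game with strong individual ties remain open.

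## Appendix

All four proofs use normalized units.

### A. Proof of Proposition 1

At $\varepsilon=0$, system (6) has a continuum of solutions without trade, so the implicit function theorem does not apply directly. We first rescale. Write

$$
H^N=\operatorname{diag}(h)+\varepsilon B,\qquad Q_i^N=h_iE_i+\varepsilon R_i, \tag{13}
$$

where $B$ is symmetric with zero diagonal and each $R_i$ is symmetric. For $\varepsilon\ne0$, this is a linear bijection between $\omega=(h,B,R_1,\dots,R_N)$ and $(H^N,Q_1^N,\dots,Q_N^N)$. Restrict to $h>0$, and put $\xi_j=(R_j-B)e_j/h_j$.

*The rescaled equations.* In this paragraph, $O(\varepsilon^a)$ means $\varepsilon^a$ times a function analytic in $(\omega,\varepsilon)$ near $\varepsilon=0$. Suppose $H^j$ and $Q_i^j$ differ from (13) by $O(\varepsilon^2)$. Then

$$
A_j,\kappa_j=h_j+O(\varepsilon),\qquad t_j=\varepsilon\xi_j+O(\varepsilon^2),\qquad Q_i^je_j=\varepsilon R_ie_j+O(\varepsilon^2)\quad(i\ne j).
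$$

Moreover,

$$
K_j^\top QK_j-Q=-Qe_jt_j^\top-t_je_j^\top Q+Q_{jj}t_jt_j^\top . \tag{14}
$$

So visit $j$ changes every matrix by $O(\varepsilon^2)$, and the supposition passes from $j$ to $j-1$. The discounting step also changes the matrices by $O(\varepsilon^2)$. The total change over a period is thus $\varepsilon^2F(\omega,\varepsilon)$ with $F$ analytic. For $\varepsilon\ne0$, (6) is equivalent to $F=0$.

At $\varepsilon=0$, the components of $F$ for $H$ and $Q_i$ are

$$
\begin{aligned}
F_0&=\sum_jh_j\xi_j\xi_j^\top-\operatorname{diag}(h),\\
F_i&=r(U_i-h_iE_i)-h_i\xi_i\xi_i^\top-\sum_{j\ne i}\big(R_ie_j\xi_j^\top+\xi_je_j^\top R_i\big).
\end{aligned} \tag{15}
$$

There are as many scalar equations as unknowns. Symmetry of $W$ has not yet been used.

*A root.* We look for roots of (15) with $\xi_j=e_j$ for all $j$. Then $F_0=0$. By (3), the entries of $F_i=0$ read

$$
r(1-h_i)=h_i,\qquad (R_i)_{ik}=-rw_{ik},\qquad (R_i)_{kl}=\tfrac r2\Gamma_{kl}\qquad(k,l\ne i).
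$$

The condition $\xi_i=e_i$ itself reads $(R_i)_{ii}=h_i$ and $B_{ik}=(R_i)_{ik}$. Hence $h_i=\beta$ and $B=-rW$. Since $B$ is symmetric, such a root exists if and only if $W$ is symmetric. It is then unique, and we call it $\omega^*$.

*The Jacobian.* Let $(\dot h,\dot B,\dot R_1,\dots,\dot R_N)$ lie in the kernel of $D_\omega F(\omega^*,0)$. Let $\dot\xi_j$ be the induced variation of $\xi_j$, and put $Z_{jk}=(\dot\xi_j)_k$.

The variation of $F_0$ is $\beta(Z+Z^\top)$, so $Z$ is antisymmetric. For $k\ne i$, the $(i,k)$ entry of the variation of $F_i$ gives

$$
0=-\beta Z_{ik}-(\dot R_i)_{ik}-\sum_{j\ne i}\big[(R_i)_{ij}Z_{jk}+Z_{ji}(R_i)_{jk}\big].
$$

Using the values at $\omega^*$, together with $w_{ii}=Z_{ii}=0$, we obtain

$$
(\dot R_i)_{ik}=\big(-\beta Z+rWZ+\tfrac r2Z\Gamma\big)_{ik}.
$$

The definition of $\xi_i$ gives $\beta Z_{ik}=(\dot R_i)_{ik}-\dot B_{ik}$. Off the diagonal, $\dot B$ therefore agrees with $-2\beta Z+rWZ+\frac r2Z\Gamma$, and this matrix must be symmetric. Subtract its transpose, divide by $r$, and use $\beta/r=1-\beta$:

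$$
(W+\Gamma/2)Z+Z(W+\Gamma/2)=4(1-\beta)Z .
$$

In an orthonormal eigenbasis of $W+\Gamma/2$, the matrix $Z$ is still antisymmetric, and the equation reads $(\mu_k+\mu_l-4(1-\beta))Z_{kl}=0$. Assumption 2 gives $Z=0$.

It follows that $\dot B=0$ and $(\dot R_i)_{ik}=0$. The $(i,i)$ entry of the variation of $F_i$ is now $-(1+r)\dot h_i$, so $\dot h=0$. Its $(k,l)$ entry is $-2(\dot R_i)_{kl}$, so these entries vanish too. Finally, $Z_{ii}=0$ gives $(\dot R_i)_{ii}=\dot h_i=0$. The Jacobian is invertible.

By the implicit function theorem, for small $\varepsilon$ the equation $F(\omega,\varepsilon)=0$ has exactly one solution in a fixed neighborhood of $\omega^*$. This solution is $\omega^*+O(\varepsilon)$, which gives (7). ∎

### B. Proof of Theorem 2

Every linear equilibrium satisfies (4)–(6) with $A_j,\kappa_j>0$, because one-step deviations are unprofitable and maximizers are unique. Let $h_j=H^N_{jj}\ge h_0$.

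*The speed of trade.* From (6),

$$
\sum_j\kappa_jt_jt_j^\top=\frac{\varepsilon^2}{1-\varepsilon^2}H^N. \tag{16}
$$

Thus $H^j=H^N+O(\varepsilon^2)$. Since $\kappa_j$ is bounded, (16) also gives $\kappa_jt_j=O(\varepsilon)$. Hence

$$
\kappa_j=H^j_{jj}+2\kappa_j(t_j)_j=h_j+O(\varepsilon),
$$

and so $t_j=O(\varepsilon)$.

Pass to a subsequence along which $h$ converges and $t_j/\varepsilon\to\xi_j$. Let $\Xi$ have rows $\xi_j^\top$. Then $K=I-\varepsilon\Xi+o(\varepsilon)$, so $K^{\lfloor\tau/\varepsilon\rfloor}\to e^{-\tau\Xi}$ for every $\tau\ge0$.

Start the play from $\bar{\mathbf y}-e_k$. A user $i\ne k$ begins at $\bar y_i$ and converges to $\bar y_i$. Her distance from $\bar y_i$ therefore never exceeds the total refund, which tends to zero. Hence $e^{-\tau\Xi}$ is diagonal for all $\tau$, and so is $\Xi$. Also $\Xi_{kk}\ge0$, since otherwise user $k$ would return a nonvanishing quantity. In the limit, the diagonal of (16) gives $h_k\Xi_{kk}^2=h_k$. Thus $\Xi=I$.

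*The scaling (13).* Write $Q_i^N=(Q_i^N)_{ii}E_i+Q_i'$ and $P_i=I-E_i$. Each visit changes $Q_i$ by $O(\varepsilon)$, and the changes over a full period sum to zero. By (6) and (14),

$$
0=-\sum_{j\ne i}\big(Q_i'e_jt_j^\top+t_je_j^\top Q_i'\big)+O(\varepsilon^2)
=-\varepsilon(Q_i'P_i+P_iQ_i')+o(\varepsilon)\|Q_i'\|+O(\varepsilon^2).
$$

The map $Q\mapsto QP_i+P_iQ$ multiplies every entry other than $(i,i)$ by $1$ or $2$. Therefore $Q_i'=O(\varepsilon)$. Since $(Q_j^j-H^j)e_j=O(\varepsilon)$, it follows that $(Q_j^N)_{jj}=h_j+O(\varepsilon)$ and that the off-diagonal part of $H^N$ is $O(\varepsilon)$.

The coordinates $\omega$ in (13) are thus bounded. Every limit point solves (15) with $\xi_j=e_j$. By Appendix A, $W$ is symmetric and the limit point is $\omega^*$. In particular, $G$ is symmetric.

The argument applies to every subsequence, so $\omega\to\omega^*$. Under Assumption 2, local uniqueness shows that the Hessians are eventually those of Proposition 1.

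*The remaining coefficients.* The profile $\bar{\mathbf y}$ is fixed by a period of play, and each user is visited once per period. So $x_j(\bar{\mathbf y})=0$ for all $j$. By (5), all the $\Pi^j$ have the same value and gradient at $\bar{\mathbf y}$, and (4) forces both to be zero. Then $x_j(\bar{\mathbf y})=0$ gives $\partial_jV_j^j(\bar{\mathbf y})=0$. The values therefore have the form (8) and satisfy (9), whose solution is unique. The values determine the strategies. ∎

### C. Proof of Theorem 4

All constants here depend only on $T$ and $J$, and matrix norms are operator norms. Say that an affine map $F:\mathbb R^N\to\mathbb R^N$ *tracks* a smooth function $\phi$ if, for all $\mathbf y$,

$$
\|F(\mathbf y)-\phi(L)(\mathbf y^*-\mathbf y)\|\le C\eta\,(\|\mathbf y\|+\|\mathbf y^*\|).
$$

This implies $DF=-\phi(L)+O(\eta)$.

The spectral measure of $L$ at $e_i$ has mean $1$ and variance $(W^2)_{ii}\le\eta$. Taylor's theorem therefore gives

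$$
\phi(L)_{ii}=\phi(1)+O(\eta). \tag{17}
$$

Consequently, if $F$ and $F'$ track $\phi$ and $\chi$, then the vector with entries $\partial_i(F_iF_i')$ tracks $-\phi(1)\chi-\chi(1)\phi$.

For $k\le n$, put $\chi_k=q_ks_{k+1}\cdots s_n$ and $\varphi_k=\rho_ks_{k+1}\cdots s_n$. We need two identities:

$$
2\sum_{k\le n}\varphi_k\chi_k=\rho_n,\qquad
m\sigma_n(1)\sigma_n+\sum_{k\le n}\big[\varphi_k(1)\chi_k+\chi_k(1)\varphi_k\big]=\gamma_{n+1}. \tag{18}
$$

Both hold for $n=0$, with $\sigma_0=1$. Their induction steps are

$$
2\rho_nq_n+s_n^2\rho_{n-1}=\rho_n,\qquad s_n(1)s_n\gamma_n+\alpha_nq_n+q_n(1)\rho_n=\gamma_{n+1},
$$

and both follow from (12).

We now prove the following by induction on $n$. Every subgame with $n$ periods left has a unique pure equilibrium, whose outcome is affine in the initial holdings $\mathbf y$. The purchases and prices in the period with $k$ periods left track $\chi_k$ and $\varphi_k$. If $f(\mathbf y)$ denotes the final holdings, then $\mathbf y^*-f$ tracks $\sigma_n$. The case $n=0$ is immediate.

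Assume the claim for $n$. Let $V_i$ and $\Pi$ be the resulting continuation values, and let $P=(\partial_iV_i)_i$. Since $\theta=0$,

$$
\partial_i\big[u_i(f(\mathbf y))\big]=(Df)_{ii}\,\big(L(\mathbf y^*-f)\big)_i+(W\,Df)_{ii}\,f_i .
$$

By (17), $(Df)_{ii}=\sigma_n(1)+O(\eta)$. Applying (17) to $(1-m)\sigma_n(m)$ gives $(W\,Df)_{ii}=O(\eta)$. Subtracting the payments and using (18), we find that $P$ tracks $\gamma_{n+1}$. The first identity in (18) shows in the same way that $\nabla\Pi$ tracks $-\rho_n$.

Now consider the period with $n+1$ periods left. Let $\mathbf y$ and $\mathbf y'$ be the holdings before and after it. For small $\eta$, each user's payoff is strictly concave in her own quantity, because $(DP)_{ii}=-\gamma_{n+1}(1)+O(\eta)$. The matrix $DP$ is also invertible. At any prices $\mathbf p$, the users' unique pure equilibrium is thus the solution of $P(\mathbf y')=\mathbf p$.

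The operator chooses $\mathbf y'$ to maximize $(\mathbf y'-\mathbf y)^\top P(\mathbf y')+\Pi(\mathbf y')$. The Hessian of this objective is $-(2\gamma_{n+1}-\rho_n)(L)+O(\eta)$, which is negative definite. The unique maximizer satisfies

$$
(2\gamma_{n+1}-\rho_n)(L)(\mathbf y^*-\mathbf y')=\gamma_{n+1}(L)(\mathbf y^*-\mathbf y)+O(\eta)\big(\|\mathbf y\|+\|\mathbf y'\|+\|\mathbf y^*\|\big).
$$

Hence $\mathbf y^*-\mathbf y'$ tracks $s_{n+1}$, the purchases track $q_{n+1}$, and the prices track $\rho_{n+1}$. Composing with the continuation completes the induction.

Take $n=T$ and $\mathbf y=\mathbf 0$. The formula for unserved demand follows directly, and the revenue formula follows from (18). The utility formula follows from $\sum_iu_i(f)=\frac12\|f\|^2+f^\top L(\mathbf y^*-f)$. ∎

### D. Proof of Theorem 5

Rearranging (12) gives $q_1=1/2$, $\rho_1=m/2$ and

$$
\rho_{n+1}=\rho_n+\alpha_nq_nq_{n+1},\qquad
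\frac1{q_{n+1}}=2+\frac{\rho_n}{\alpha_nq_n},\qquad
\gamma_{n+1}-\alpha_n=s_n(\gamma_n-\alpha_n). \tag{19}
$$

In particular, $\rho_n$ is strictly increasing in $n$.

A bar denotes the value at $m=1$. Then $\bar q_n=1/(2n)$, and Wallis's product gives

$$
\alpha_n=\frac12\prod_{k<n}\frac{(2k+1)^2}{4k(k+1)}\ \uparrow\ \frac2\pi .
$$

Also $\bar\sigma_n=4^{-n}\binom{2n}{n}$, which tends to zero and is at least $1/(2\sqrt n)$.

*Part (a).* The revenue claim follows from the monotonicity of $\rho_n$. For the utility claim, use $\chi_k$ and $\varphi_k$ from Appendix C. They satisfy

$$
\sum_k\chi_k=1-\sigma_n,\qquad \varphi_1=m\sigma_n,\qquad \varphi_{k+1}=\varphi_k+\alpha_k\chi_k .
$$

Substituting these into the first identity of (18) yields

$$
\psi_n=\sum_k\chi_k^2+2\sum_{k<l}(1-\alpha_k)\chi_k\chi_l .
$$

Let $D_n=\sum_{k\le n}(1-\alpha_k)\chi_k$. Then $D_1=1/4$ and $D_n=s_nD_{n-1}+q_n(1-\alpha_n)$. Since $1-\alpha_n>1-2/\pi>1/4$, we have $D_n\ge1/4$ for all $n$. Starting from $\psi_1=1/4$, induction gives, for $n\ge2$,

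$$
\psi_n=s_n^2\psi_{n-1}+2q_ns_nD_{n-1}+q_n^2\ge\tfrac14+\tfrac34q_n^2>\tfrac14 .
$$

*A comparison with $m=1$.* From (12) and (19),

$$
\begin{aligned}
\rho_n-\alpha_n&=s_n(\gamma_n-\bar\gamma_n)+(s_n-\bar s_n)\bar\gamma_n,\\
\gamma_{n+1}-\bar\gamma_{n+1}&=s_n(\gamma_n-\bar\gamma_n)+(s_n-\bar s_n)(\bar\gamma_n-\alpha_n),
\end{aligned} \tag{20}
$$

where $\bar\gamma_n>\alpha_n$. We claim that $\gamma_n-\bar\gamma_n$, $s_n-\bar s_n$ and $\rho_n-\alpha_n$ all have, weakly, the sign of $m-1$. The first two do at $n=1$. If the first two do at $n$, then (20) gives the sign of $\rho_n-\alpha_n$ and of $\gamma_{n+1}-\bar\gamma_{n+1}$. The middle equation of (19) then gives the sign of $s_{n+1}-\bar s_{n+1}$. This proves the claim.

*Part (b).* For $m\le1$, the comparison gives $\sigma_n\le\bar\sigma_n\to0$ and $\rho_n\le\alpha_n<2/\pi$. Suppose $\lim\rho_n<2/\pi$. Then $\rho_n/\alpha_n$ is eventually bounded by a constant below one, so $1/q_n$ is bounded by (19). The increments $\alpha_nq_nq_{n+1}$ are then bounded away from zero, which contradicts the boundedness of $\rho_n$. So $\rho_n\to2/\pi$, and the limit of $\psi_n$ follows from its definition.

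*Part (c).* For $m>1$, (20) gives $\gamma_n-\bar\gamma_n\ge(m-1)\sigma_{n-1}$. Using (20) again, with (19) and $\alpha_n<1$, we get

$$
\rho_n-\alpha_n\ge(m-1)\sigma_n,\qquad q_{n+1}\le\frac{q_n}{1+(m-1)\sigma_n}. \tag{21}
$$

Since $\sigma_n\ge\bar\sigma_n\ge1/(2\sqrt n)$, we have $q_n=O(e^{-c_2\sqrt n})$ for some $c_2>0$. Hence $\sum_nq_n<\infty$, which gives $\lim\sigma_n>0$ and $\lim\rho_n<\infty$. Returning to (21), $q_n$ decays geometrically and $\lim\rho_n>2/\pi$. ∎
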